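\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\wl}{w_{\min}}
\newcommand{\wh}{w_{\max}}
\allowdisplaybreaks

\begin{document}
\title{On the Continuous Time Approximation of the Priority Function for an Energy Harvesting Wireless System with Finite Energy Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the approximation theorem behind the delay-optimal power control of Zhang and Lau. It states that the priority function $V^*$ of a discrete time energy harvesting system and the optimal cost $V$ of a virtual continuous time system differ by $o(\tau)$, where $\tau$ is the slot duration. We let $\tau\to0$ with the battery capacity and the laws of the arrival rates fixed. A short argument shows that the printed hypotheses are inconsistent for small $\tau$, so the printed theorem holds, but only vacuously. We then drop these hypotheses. For data arrivals with finite variance and mean below the water-filling capacity, and for the vanishing discount solution $V^*$ of the optimality equation, we prove that $V^*=V+o(1/\tau)$ at each state. The error is $\mathcal O(\tau^{-1/2})$ if the energy arrivals also have finite variance. In the same setting, there are always states at which the error does not tend to zero. The proofs use convexity and one-step drift inequalities.
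\end{abstract}

\section{Introduction}
A transmitter that lives on harvested energy must choose between serving its backlog now and saving energy for a better channel. In \cite{sharma}, the authors show that water-filling at an average power just below the harvesting rate is throughput-optimal. Minimizing delay is harder, because the best action depends on the relative value function $V^*$, or \emph{priority function}, of a two-dimensional Markov decision process (MDP). In \cite{zl}, Zhang and Lau replace $V^*$ by the optimal cost $V$ of a virtual continuous time system (VCTS). Their designs rest on \cite[Thm.~3]{zl}, which we take as their main theorem. Its conclusion is
\begin{equation}\label{claim}
V^*(Q,E)=V(Q,E)+o(\tau),
\end{equation}
where $Q$ is the backlog, $E$ the stored energy and $\tau$ the slot duration. We know of no other proof or earlier correction of it.

Comparisons of this kind have a long history. In \cite{meyn}, the relative value function of a queueing network is related to a fluid value function. In \cite{chen}, the authors bound the error of such approximations for a power management model. In \cite{bauerle} and \cite{maglaras}, the fluid optimum is attained asymptotically by tracking the fluid trajectory, with safety stocks in \cite{maglaras}, and \cite{apz} studies the speed of convergence of tracking. We borrow the pattern of a fluid lower bound matched by a tracking policy from these works. In \cite{arafa} and \cite{cong}, the authors find linearly decreasing power and weighted water-filling in offline delay minimization. Our fluid trajectory and its multiplier are an ergodic version of that structure. Two obstacles remain in the present model.

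\begin{itemize}
\item \textbf{Challenges due to the Average Cost Criterion:} Tracking controls the cost only over a finite horizon. The relative value that remains at the end must be bounded uniformly in $\tau$.
\item \textbf{Challenges due to the Finite Battery:} The optimal fluid trajectory may start with a full battery and always ends with an empty one, so the tracking policy must cope with both boundaries.
\end{itemize}

In this paper, all limits are taken as $\tau\to0$ with the other parameters fixed. Theorem~\ref{empty} shows that the hypotheses of \cite[Thm.~3]{zl} cannot then be met. This proves the printed statement, but leaves it without content. \emph{We do not prove a non-vacuous form of \eqref{claim}, because it is false}: under the stability and moment conditions of Assumption~\ref{stable}, it fails for the standard (vanishing discount) priority function even with $o(1)$ in place of $o(\tau)$ (Corollary~\ref{gap}). Under the same conditions, Theorem~\ref{main} proves the asymptotic equivalence that \eqref{claim} was meant to express: $\tau V^*$ and $\tau V$ have the same explicit limit. Its proof needs no differentiability of $V$, no unichain assumption and no admissibility of the virtual optimal policy. We do not examine the regime-specific formulas or the stability theorem of \cite{zl}.

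\section{System Model}
\subsection{Data and Energy Queue Dynamics}
In slot $n$, the transmitter observes the channel gain $g(n)=|h(n)|^2$, chooses a power $0\le p(n)\le E(n)/\tau$ and obtains the rate $R(n)=\log(1+g(n)p(n))$. Logarithms are natural. With battery capacity $N_E>0$, the queues obey
\begin{align*}
Q(n+1)&=[Q(n)-\tau R(n)]^++\tau\lambda(n),\\
E(n+1)&=\min\{E(n)-\tau p(n)+\tau\alpha(n),N_E\}.
\end{align*}
The sequences $g,\lambda,\alpha$ are nonnegative, i.i.d.\ and mutually independent. The gain is exponential with mean one, and $\lambda,\alpha$ have finite positive means $\lb,\ab$. A policy may use the current gain and the whole past.

\begin{Remark}[Block Energy Arrivals]
In \cite{zl}, $\alpha(n)$ is constant over blocks of slots. However, the equation that defines $V^*$ there involves only the one-slot law of $\alpha$ \cite[(8), (11)]{zl}. It is therefore the optimality equation of the model above.
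\end{Remark}

\subsection{Water-Filling}
For a water level $w>0$, let $p_w(g)=(w-1/g)^+$ and
\[
P(w)=\Ex\,p_w(g),\qquad C(w)=\Ex\log(1+gp_w(g)).
\]
Both functions increase continuously from $0$ to $\infty$. Moreover, $C(w)\le\log(1+w)$, and $P(w)/w\uparrow1$ as $w\to\infty$. Define $\wl$ and the water-filling capacity $\mu$ \cite{gv} by
\[
P(\wl)=\ab,\qquad \mu=C(\wl).
\]
The power $p_w(g)$ maximizes $\log(1+gp)-p/w$ over $p\ge0$. Hence any random power with mean $a$ and mean rate $r$ satisfies
\begin{equation}\label{wf}
r\le C(w)+\frac{a-P(w)}{w}\qquad\text{for all }w>0.
\end{equation}
Also, $1+(1-\epsilon)x\ge(1-\epsilon)(1+x)$ gives
\begin{equation}\label{scale}
\log(1+(1-\epsilon)x)\ge\log(1+x)-2\epsilon
\end{equation}
for $x\ge0$ and $0\le\epsilon\le1/2$.

\begin{Assumption}[Stability and Second Moment]\label{stable}
$\lb<\mu$ and $\Ex\lambda^2<\infty$.
\end{Assumption}

Both conditions are implied by the hypotheses of \cite[Thm.~3]{zl}. The first is necessary for $V$ to be finite (Appendix~B). The second is necessary for an admissible discrete time policy to exist, since admissibility requires $\lim_n\Ex Q^2(n)<\infty$ and $Q(n+1)\ge\tau\lambda(n)$.

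\section{Delay-Optimal Problem Formulation}
The goal is to minimize the long-run average of $\Ex Q(n)/\lb$. Writing $(Q',E')$ for the next state, the optimality equation is
\begin{equation}\label{acoe}
\theta^*+V^*(Q,E)=\frac Q{\lb}+\Ex\inf_{0\le p\le E/\tau}\Ex[V^*(Q',E')\mid g].
\end{equation}
It is unchanged when a constant is added to $V^*$. We construct a solution by the usual vanishing discount method \cite{schal}. For $0<\beta<1$, let $J_\beta(Q,E)$ be the infimum over policies of $\sum_n\beta^n\Ex Q(n)/\lb$, and set
\[
u_\beta=J_\beta-J_\beta(0,N_E),\qquad\theta_\beta=(1-\beta)J_\beta(0,N_E).
\]

\begin{Lemma}[Existence and Growth of the Priority Function]\label{growth}
Under Assumption~\ref{stable}, there is a constant $K_0$ such that for all small $\tau$, all $\beta$ and all states,
\begin{equation}\label{crude}
\theta_\beta\le K_0\tau,\qquad 0\le u_\beta(Q,E)\le K_0(1+Q^2/\tau).
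\end{equation}
For each such $\tau$, $(\theta_\beta,u_\beta)$ converges pointwise along some sequence $\beta\uparrow1$, and every such limit $(\theta^*,V^*)$ solves \eqref{acoe}.
\end{Lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

From now on, $V^*$ denotes any such limit. By \eqref{crude}, $\Ex V^*(Q(n),E(n))/n\to0$ under every admissible policy, which is the transversality condition of \cite{zl}. In \cite{zl}, the solution with this property is taken to be unique, in which case it is our $V^*$ up to a constant. We neither use nor prove uniqueness.

\section{Virtual Continuous Time System}
\subsection{Total Cost Problem}
We use the physical time $s=\tau t$, where $t$ is the time variable of \cite{zl}. A \emph{schedule} is a measurable function $p(s,g)$ with $0\le p(s,g)\le e(s)/\tau$. Let $a(s)$ and $r(s)$ be its power and rate averaged over $g$. The virtual queues start at $(Q,E)$ and obey
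\[
dq=(\lb-r)\,ds+dL,\qquad de=(\ab-a)\,ds-dU,
\]
where $L$ and $U$ are the least nondecreasing processes, starting at zero, that keep $q\ge0$ and $e\le N_E$. An admissible virtual policy assigns a schedule of finite cost to each initial state. The \emph{virtual priority function} is the optimal cost\footnote{The factor $1/\lb$ is absent from \cite[(17)]{zl}, but present in the HJB equation and in Appendix B there. The proof of Theorem~\ref{empty} works with either convention.}
\[
V(Q,E)=\inf_p\frac1{\lb\tau}\int_0^\infty q(s)\,ds.
\]
Reusing a schedule from a better initial state shows that $V$ is nondecreasing in $Q$ and nonincreasing in $E$. If $\lb<\mu$ and $\tau\wl\le N_E$, the constant level $\wl$ gives $V(0,N_E)=0$.

\subsection{The Theorem as Printed}
In \cite[Thm.~3]{zl}, $V$ is the virtual priority function under the hypotheses of \cite[Thm.~2]{zl}. These require that $V$ be $\mathcal C^1$ and solve the Hamilton--Jacobi--Bellman (HJB) equation
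\begin{equation}\label{hjb}
\frac q{\lb\tau}+\Ex\min_{0\le p\le e/\tau}\big[V_q(\lb-R)+V_e(\ab-p)\big]=0,
\end{equation}
where $R=\log(1+gp)$. They also require, for \emph{every} admissible virtual policy and initial state, that
\begin{equation}\label{overflow}
\limsup_{S\to\infty}\int_0^SV_e(q(s),N_E)\,U(s)\,ds=0.
\end{equation}
(Appendix B of \cite{zl} uses $dU(s)$ in place of $U(s)\,ds$.) The theorem asserts \eqref{claim} if, in addition, $V=\mathcal O(Q^2)$ and the virtual optimal policy is admissible in discrete time.

\begin{Theorem}[Inconsistency of the Printed Hypotheses]\label{empty}
Fix $\lb$, $\ab$ and $N_E$. For all small $\tau$, $V$ is not a finite $\mathcal C^1$ function satisfying both \eqref{hjb} and \eqref{overflow}, in either form of \eqref{overflow}. Hence \cite[Thm.~3]{zl} holds vacuously.
\end{Theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The functions $V$ and $V^*$ are well defined without \eqref{hjb} and \eqref{overflow}, so we can still ask how close they are.

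\section{Explicit Approximate Priority Function}
\subsection{The Limiting Water Level}
For $w\ge\wl$, define
\begin{align*}
F(w)&=\int_0^1\big[P(\max\{\wl,wv\})-\ab\big]\,dv,\\
G(w)&=\int_0^1\big[C(\max\{\wl,wv\})-\lb\big]\,dv.
\end{align*}
These functions are continuous, with $F(\wl)=0$ and $0<\mu-\lb\le G(w)\le\log(1+w)$. As $w\to\infty$,
\begin{equation}\label{FG}
F(w)/w\to1/2,\qquad G(w)\to\infty.
\end{equation}
Thus $F/G$ takes every value in $[0,\infty)$. For $Q>0$ we can therefore choose $\wh\ge\wl$ and $T>0$ with
\begin{equation}\label{fit}
E=TF(\wh),\qquad Q=TG(\wh).
\end{equation}
For $s\ge0$, put
\begin{align*}
w(s)&=\max\{\wl,\wh(1-s/T)\},\\
q^*(s)&=Q+\int_0^s[\lb-C(w(v))]\,dv,\\
e^*(s)&=E+\int_0^s[\ab-P(w(v))]\,dv.
\end{align*}
By \eqref{fit}, $q^*$ and $e^*$ are nonincreasing and vanish at $T$. Moreover, $e^*(s)=0$ whenever $w(s)=\wl$, since $e^*$ is constant from then on. Define
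\[
W(Q,E)=\frac1{\lb}\int_0^Tq^*(s)\,ds.
\]
For $Q=0$, take instead $T=W=0$ and $w(s)\equiv\wh=\wl$, with the same formulas for $q^*$ and $e^*$. None of these objects depends on $\tau$.

\subsection{Approximation Error}
\begin{Theorem}[Asymptotic Equivalence of $V$ and $V^*$]\label{main}
Under Assumption~\ref{stable}, at each fixed state $(Q,E)$, as $\tau\to0$,
\[
V=W/\tau+\mathcal O(1),\qquad V^*=V+o(1/\tau).
\]
If also $\Ex\alpha^2<\infty$, then $V^*=V+\mathcal O(\tau^{-1/2})$.
\end{Theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

For $Q>0$ we have $W>0$, so Theorem~\ref{main} gives $V^*/V\to1$, with relative error $\mathcal O(\sqrt\tau)$ when $\Ex\alpha^2<\infty$. We do not claim that this rate is the best possible. The absolute error, however, cannot vanish at all states.

\begin{Corollary}[Failure of the $o(\tau)$ Estimate]\label{gap}
Under Assumption~\ref{stable}, every sufficiently small fixed $Q>0$ satisfies
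\[
\liminf_{\tau\to0}\big[V^*(Q,N_E)-V(Q,N_E)\big]\ge\frac Q{4\lb}.
\]
Since $V^*(0,N_E)=V(0,N_E)=0$, no choice of additive constants makes $V^*-V$ tend to zero at every state.
\end{Corollary}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{Remark}[Interpretation of the Gap]
The MDP charges for the backlog at the start of each slot. Its cost is a left Riemann sum, which exceeds the corresponding integral by about $Q/(2\lb)$. The argument in \cite[App.~C]{zl} misses this term because it treats the Taylor remainder of $V$ as $o(\tau)$, although $V$ itself has size $1/\tau$. That argument also passes from a small residual to a small error by uniqueness alone, which yields no rate.
\end{Remark}

\section{Summary}
With a fixed battery and small slots, the approximation theorem of \cite{zl} is vacuous. Under Assumption~\ref{stable}, its $o(\tau)$ estimate fails for the vanishing discount priority function. That function and the virtual one nevertheless share the leading term $W/\tau$, the cost of a water level that falls linearly until the battery is empty.

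\section*{Appendix A: Proof of Lemma~\ref{growth}}
We use two textbook facts. First, the optimal discounted cost of a Borel MDP with nonnegative costs satisfies the dynamic programming equation \cite[Ch.~9]{bs}. Second, a pointwise bounded sequence of convex functions on a relatively open convex set has a locally uniformly convergent subsequence \cite[Thm.~10.9]{rock}. The drift estimates are of Foster--Lyapunov type \cite{mt}.

Regard powers as functions of the observed gains and arrivals. Reusing them from a better state shows that $J_\beta$ is nondecreasing in $Q$ and nonincreasing in $E$, so $u_\beta\ge0$. If we average two initial states and their powers, induction shows that the battery stays above the average battery and the backlog stays below the average backlog. Hence $J_\beta$ is convex. It grows at most linearly in $Q$, since $\Ex Q(n)\le Q+n\tau\lb$.

\emph{Step 1, Drift:} Write $x=Q/\tau$, $j=E/\tau$ and $b=N_E/\tau$, and let primes denote next-slot values. Fix $w<\wl$ with $2c:=C(w)-\lb>0$. Use the power $p_w(g)$ if $j\ge w$, and stay idle otherwise.

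The variable $p_w(g)-\alpha$ is bounded above and has negative mean, so $\Ex\exp(\gamma(p_w-\alpha))\le1$ for some $\gamma>0$. Let $\phi(j)=A\exp(-\gamma j)$, with $A$ chosen so that $\phi(w)(1-\Ex\exp(-\gamma\alpha))=C(w)$. Since $\phi(j')\le\phi(j-p+\alpha)+\phi(b)$,
\[
\Ex\phi(j')-\phi(j)\le\phi(b)-C(w)\mathbf 1\{j<w\}.
\]
Thus $\xi=\lambda-R+\phi(j')-\phi(j)$ has mean at most $-2c+\phi(b)\le-c$ for small $\tau$, and its second moment is uniformly bounded. For $z=x+\phi(j)$ we have $z'=\max\{z+\xi,\lambda+\phi(j')\}$, so $z'^2\le(z+\xi)^2+(\lambda+A)^2$. Therefore
\begin{equation}\label{drift}
\Ex z'^2\le z^2-2cx+K_1
\end{equation}
for a constant $K_1$. Summing from the initial state $(0,N_E)$ gives $2c\sum_{n<M}\Ex x(n)\le M(A^2+K_1)$ for all $M\ge1$. Summation by parts now gives the bound on $\theta_\beta$.

\emph{Step 2, Growth:} Always $j-j'\le w$. Let $2c'=\ab-P(w)$. If $j\le b/2$ and $\tau$ is small, then
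\[
\Ex(j-j')\le\Ex\max\{p_w-\alpha,-b/2\}\le-c'.
\]
Put $\Phi=z^2+K_1(b-j)/c'\ge0$ and $x_0=K_1(1+w/c')/c$. By \eqref{drift}, $\Phi$ has drift at most $-cx$ outside the box $\{x\le x_0,\ j\ge b/2\}$. The expected cost before entering the box is therefore at most $\tau\Phi/(c\lb)\le K_2(1+Q^2/\tau)$, for a constant $K_2$. The worst state in the box is $X=(\tau x_0,N_E/2)$, so
\begin{equation}\label{box}
u_\beta(Q,E)\le K_2(1+Q^2/\tau)+u_\beta(X).
\end{equation}
Now $X$ is the midpoint of $(0,N_E)$ and $(2\tau x_0,0)$. Convexity and \eqref{box} give
\[
2u_\beta(X)\le u_\beta(2\tau x_0,0)\le K_2(1+4\tau x_0^2)+u_\beta(X).
\]
Thus $u_\beta(X)$ is uniformly bounded, and \eqref{crude} follows.

\emph{Step 3, Limit:} Extract a sequence $\beta\uparrow1$ along which $\theta_\beta$ converges and $u_\beta$ converges on the interior, the three open edges and the two corners of the state space. The dynamic programming equation reads
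\[
\theta_\beta+u_\beta(Q,E)=Q/\lb+\beta\,\Ex\inf_pf_\beta(p),
\]
where $f_\beta(p)=\Ex[u_\beta(Q',E')\mid g]$ is convex on $[0,E/\tau]$. By \eqref{crude} and $\Ex\lambda^2<\infty$, the $f_\beta$ are bounded uniformly in $\beta,p,g$ and converge pointwise. Their infima converge too. Indeed, the convergence is uniform away from the endpoints, and near an endpoint $f_\beta$ lies above the extension of a neighboring chord. Dominated convergence in $g$ gives \eqref{acoe}.\hfill\IEEEQED

\section*{Appendix B: Proof of Theorem~\ref{empty}}
Every schedule satisfies $\int_0^sa\le N_E+\ab s$. Start from the backlog $Q_0=1+N_E/\wl$. Then \eqref{wf} with $w=\wl$ gives $q(s)\ge1-(\mu-\lb)s$. If $\lb\ge\mu$, then $V(Q_0,N_E)=\infty$ and we are done. Otherwise,
\begin{equation}\label{floor}
\tau V(Q_0,N_E)\ge\frac1{2\lb(\mu-\lb)}.
\end{equation}

Suppose that $\tau\wl\le N_E$ and that $V$ is $\mathcal C^1$ and satisfies \eqref{hjb} and \eqref{overflow}. Consider the policy that idles for a time $N_E/\ab$ and then uses the level $\wl$ forever. It is admissible. Started at $(q,N_E)$, it has $U(s)=\ab s$ while idling. Since $V_e\le0$, either form of \eqref{overflow} forces $V_e(q(s),N_E)=0$ during this period. By continuity, $V_e(q,N_E)=0$ for every $q$.

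As $V_q\ge0$, the minimum in \eqref{hjb} at $e=N_E$ is then attained at $p=N_E/\tau$. With $C_\tau=\Ex\log(1+gN_E/\tau)$, this gives $(C_\tau-\lb)V_q(q,N_E)=q/(\lb\tau)$. Integrating from $V(0,N_E)=0$ yields
\[
\tau V(Q_0,N_E)=\frac{Q_0^2}{2\lb(C_\tau-\lb)}.
\]
Since $C_\tau\to\infty$, this contradicts \eqref{floor} for small $\tau$.\hfill\IEEEQED

\section*{Appendix C: Proof of Theorem~\ref{main}}
\noindent\emph{A. Lower Bounds for Both Systems}

Let $Q>0$. Suppose that $a(s),r(s)$ satisfy \eqref{wf}, and that on $[0,T]$
\begin{equation}\label{relax}
\int_0^sa\le E+\ab s,\qquad q(s)\ge Q+\int_0^s(\lb-r).
\end{equation}
Then $H(s)=\int_0^s[P(w(v))-a(v)]\,dv\ge-e^*(s)$. Put
\[
y(s)=\frac{T-s}{w(s)}=\min\Big\{\frac{T-s}{\wl},\frac T{\wh}\Big\}.
\]
Applying \eqref{wf} at the level $w(s)$ and integrating by parts, with $H(0)=y(T)=0$, we obtain
\begin{align*}
\int_0^T(q-q^*)&\ge\int_0^T(T-s)[C(w(s))-r(s)]\,ds\\
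&\ge\int_0^TyH'=\int_0^T(-y')H\ge0.
\end{align*}
The last step holds because $-y'\ge0$, and $y'\ne0$ only where $w(s)=\wl$, hence only where $e^*(s)=0$.

Every schedule satisfies \eqref{relax}, so
\begin{equation}\label{lowV}
V\ge W/\tau.
\end{equation}
Every discrete time policy also satisfies \eqref{relax}, if we set $a=\Ex p(n)$ and $r=\Ex R(n)$ on $[n\tau,(n+1)\tau)$ and let $q$ interpolate $\Ex Q(n)$ linearly. For $M=\lceil T/\tau\rceil$, the trapezoid formula gives
\[
\sum_{n=0}^M\Ex Q(n)\ge\frac1\tau\int_0^{M\tau}q+\frac Q2\ge\frac{\lb W}\tau+\frac Q2.
\]
Since $J_\beta$ is smallest at $(0,N_E)$, it follows that
\[
J_\beta(Q,E)\ge\beta^M\Big(\frac W\tau+\frac Q{2\lb}\Big)+\beta^{M+1}J_\beta(0,N_E).
\]
Subtract $J_\beta(0,N_E)$, use $1-\beta^{M+1}\le(M+1)(1-\beta)$ and \eqref{crude}, and let $\beta\uparrow1$:
\begin{equation}\label{lowVs}
V^*\ge\frac W\tau+\frac Q{2\lb}-K_0(T+2\tau).
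\end{equation}
Both \eqref{lowV} and \eqref{lowVs} are trivial for $Q=0$.

\medskip\noindent\emph{B. Upper Bound for the VCTS}

For $0<\epsilon\le1/2$, put $\rho=1-\epsilon$ and define the battery target
\[
m(s)=\rho e^*(s)+\epsilon N_E\in[\epsilon N_E,N_E].
\]
In this part, take $\epsilon=\tau\wh/N_E$. Idle for the time $s_0=\epsilon(N_E-E)/\ab$, which brings the battery to $m(0)$. Then use the power $\rho p_{w(s)}(g)$ at time $s_0+s$.

Unless the battery is full, its slope is $\ab-\rho P(w(s))\ge m'(s)$. Thus $e(s_0+s)\ge m(s)\ge\tau\wh$, and the schedule is feasible. By \eqref{scale}, its rate is at least $C(w(s))-2\epsilon$, which exceeds $\lb$ for small $\tau$. Hence
\[
q(s_0+s)\le[q^*(s)+\lb s_0+2\epsilon s]^+.
\]
After $T$, $q^*$ has slope $\lb-\mu<0$, so the integral of this bound over $s\ge T$ is $\mathcal O(\tau^2)$. Adding the idle period and the interval $[0,T]$ gives
\begin{equation}\label{upV}
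\lb\tau V\le\lb W+s_0(Q+\lb T)+\epsilon T^2+\mathcal O(\tau^2).
\end{equation}
With \eqref{lowV}, this proves $V=W/\tau+\mathcal O(1)$.

\medskip\noindent\emph{C. Upper Bound for the Discrete Time System}

Now let $\epsilon\in(0,1/2]$ be any number with $\tau\wh\le\epsilon N_E/2$, and define $\rho$ and $m$ as above. Choose $\ell\in(0,\infty]$ such that $\hat\alpha=\min\{\alpha,\ell\}$ has mean at least $\rho\ab$ and a finite second moment $\sigma^2$. Put
\[
\delta=\epsilon+\tau(1+\sigma^2)/\epsilon\ \ge\ 2\sqrt\tau.
\]
Below, $K$ denotes constants that may depend on the model and on $(Q,E)$, but not on $\tau,\epsilon,\ell,\beta$.

Let $M=\lfloor T/\tau\rfloor$, $w_n=w((n+1)\tau)$ and $I_n=\mathbf 1\{E(n)<\tau\wh\}$. For $n<M$, use the feasible power
\[
p(n)=(1-I_n)\,\rho\,p_{w_n}(g(n)).
\]
Write $\Ex_n$ for expectation given the history before $g(n)$ is observed.

\emph{Step 1, Idle slots are rare:} Put $m_n=m(n\tau)$ and $Y_n=[m_n-E(n)]^+$. Since $m_{n+1}\le N_E$, we have $Y_{n+1}\le[Y_n+\xi_n]^+$, where
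\[
\xi_n=m_{n+1}-m_n+\tau p(n)-\tau\hat\alpha(n).
\]
As $w(s)$ is nonincreasing, $m_{n+1}-m_n\le\tau\rho(\ab-P(w_n))$. Therefore $\Ex_n\xi_n\le-\tau\rho P(w_n)I_n\le-\tau\ab I_n/2$. When $I_n=1$ we have $Y_n\ge\epsilon N_E/2$, so
\[
\Ex_nY_{n+1}^2\le Y_n^2-\tfrac12\tau\ab\epsilon N_EI_n+K\tau^2(1+\sigma^2).
\]
Summing, with $Y_0\le\epsilon N_E$, gives
\begin{equation}\label{idle}
\tau\sum_{n<M}\Ex I_n\le K\delta.
\end{equation}

\emph{Step 2, The backlog follows $q^*$:} Let $r_n=\Ex_nR(n)$ and $q_n=Q+\tau\sum_{k<n}(\lb-r_k)$. By \eqref{scale},
\[
(1-I_n)C(w_n)-2\epsilon\le r_n\le C(w_n).
\]
Comparing the monotone function $C(w(s))$ with its Riemann sums gives, for $n\le M$,
\begin{align*}
0&\le q^*(n\tau)\le q_n\le q^*(n\tau)+\Delta,\\
\Delta&:=2\epsilon T+\tau C(\wh)\Big(1+\sum_{k<M}I_k\Big).
\end{align*}
Here $\Delta\le K$, so \eqref{idle} gives $\Ex\Delta+\Ex\Delta^2\le K\delta$.

Put $Z_n=[Q(n)-q_n]^+$ and $\eta_n=\lambda(n)-\lb-R(n)+r_n$. Since $q_{n+1}\ge0$,
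\[
Z_{n+1}\le\max\{Z_n+\tau\eta_n,\ \tau\lambda(n)\}.
\]
We have $\Ex_n\eta_n=0$ and $\Ex_n\eta_n^2\le K$, so $\Ex Z_{n+1}^2\le\Ex Z_n^2+K\tau^2$. As $Z_0=0$, it follows that $\Ex Z_n^2\le K\tau$ for $n\le M$.

\emph{Step 3, Total cost:} We have $Q(n)\le q^*(n\tau)+\Delta+Z_n$. Also, $q^*$ is decreasing and $q^*(M\tau)\le K\tau$. Hence
\[
\sum_{n<M}\Ex Q(n)\le\frac{\lb W+K\delta}\tau,\qquad\Ex Q^2(M)\le K\delta.
\]
Dynamic programming over $M$ slots and \eqref{crude} now give
\[
u_\beta(Q,E)\le\sum_{n<M}\frac{\Ex Q(n)}{\lb}+\Ex u_\beta(Q(M),E(M))\le\frac{W+K\delta}\tau.
\]
Thus $\tau V^*\le W+K\delta$. Let $\tau\to0$ with $\epsilon$ and $\ell$ fixed, and then let $\epsilon\to0$. With \eqref{lowVs}, this proves $\tau V^*\to W$. If $\Ex\alpha^2<\infty$, take $\ell=\infty$ and $\epsilon=\sqrt\tau$, so that $\delta=\mathcal O(\sqrt\tau)$. Together with part B, these give both claims about $V^*-V$.\hfill\IEEEQED

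\section*{Appendix D: Proof of Corollary~\ref{gap}}
For $E=N_E$ we have $s_0=0$ in \eqref{upV}. By \eqref{lowVs}, \eqref{upV} and \eqref{fit},
\begin{align*}
\liminf_{\tau\to0}(V^*-V)&\ge\frac Q{2\lb}-K_0T-\frac{\wh T^2}{\lb N_E}\\
&=\frac Q{2\lb}-\frac Q{G(\wh)}\Big(K_0+\frac{\wh}{\lb F(\wh)}\Big).
\end{align*}
As $Q\to0$, the relation $F(\wh)/G(\wh)=N_E/Q$ forces $\wh\to\infty$. By \eqref{FG}, the subtracted term is then $o(Q)$.\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{sharma} V. Sharma, U. Mukherji, V. Joseph, and S. Gupta, ``Optimal energy management policies for energy harvesting sensor nodes,'' \emph{IEEE Trans. Wireless Commun.}, vol. 9, no. 4, 2010.
\bibitem{zl} F. Zhang and V. K. N. Lau, ``Closed-form delay-optimal power control for energy harvesting wireless system with finite energy storage,'' \emph{IEEE Trans. Signal Process.}, vol. 62, no. 21, 2014. Statements and numbering refer to arXiv:1408.4187.
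\bibitem{meyn} S. P. Meyn, ``The policy iteration algorithm for average reward Markov decision processes with general state space,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 12, 1997.
\bibitem{chen} W. Chen, D. Huang, A. A. Kulkarni, J. Unnikrishnan, Q. Zhu, P. Mehta, S. Meyn, and A. Wierman, ``Approximate dynamic programming using fluid and diffusion approximations with applications to power management,'' arXiv:1307.1759, 2013.
\bibitem{bauerle} N. B\"auerle, ``Asymptotic optimality of tracking policies in stochastic networks,'' \emph{Ann. Appl. Probab.}, vol. 10, no. 4, 2000.
\bibitem{maglaras} C. Maglaras, ``Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality,'' \emph{Ann. Appl. Probab.}, vol. 10, no. 3, 2000.
\bibitem{apz} K. Avrachenkov, A. Piunovskiy, and Y. Zhang, ``Asymptotic fluid optimality and efficiency of the tracking policy for bandwidth-sharing networks,'' \emph{J. Appl. Probab.}, vol. 48, no. 1, 2011.
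\bibitem{arafa} A. Arafa, T. Tong, M. Fu, S. Ulukus, and W. Chen, ``Delay minimal policies in energy harvesting communication systems,'' \emph{IEEE Trans. Commun.}, vol. 66, no. 7, 2018.
\bibitem{cong} Y. Cong and X. Zhou, ``Offline delay-optimal transmission for energy harvesting nodes,'' arXiv:1607.07508, 2016.
\bibitem{gv} A. J. Goldsmith and P. P. Varaiya, ``Capacity of fading channels with channel side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 6, 1997.
\bibitem{schal} M. Sch\"al, ``Average optimality in dynamic programming with general state space,'' \emph{Math. Oper. Res.}, vol. 18, no. 1, 1993.
\bibitem{bs} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{mt} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
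\end{thebibliography}
\end{document}
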